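# THE NUMBER OF ACTIVE CONSTRAINTS IN $P_1$ FINITE ELEMENT METHODS FOR AN ELLIPTIC STATE-CONSTRAINED OPTIMAL CONTROL PROBLEM ON RANDOM MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the active constraints in two $P_1$ finite element methods, without and with mass lumping, for a state-constrained Neumann control problem on a polygon. The meshes are square grids with random diagonals, or certain random refinements of an arbitrary regular triangulation, and are graded at reentrant corners. The following hold with high probability and up to logarithms. If the Laplacian of the optimal state is bounded away from zero near the active set, at most $h^{-1}$ of the $h^{-2}$ constraints are active. This is sharp if the multiplier has a density bounded away from zero on a square where the obstacle is smooth. If instead the obstacle is a tilted plane on such a square, the methods differ on the random grid: in any smaller square all constraints are active without lumping, but only $h^{-3/2}$ with it.

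## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded polygon, $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$, and $a(y,w)=(\nabla y,\nabla w)+(y,w)$. The problem studied here is to find

$$(\bar y,\bar u)=\operatorname*{argmin}\Big[\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\beta2\|u\|_{L^2(\Omega)}^2\Big]\tag{1.1}$$

among the pairs $(y,u)\in H^1(\Omega)\times L^2(\Omega)$ that satisfy

$$a(y,w)=(u,w)+\int_{\partial\Omega}gw\,ds\qquad\forall\,w\in H^1(\Omega),\tag{1.2}$$

$$y\le\psi\qquad\text{in }\Omega.\tag{1.3}$$

The data are as follows:

(i) $y_d\in L^2(\Omega)$ and $\beta>0$,

(ii) $g$ is the normal derivative of a function in $H^4(\Omega)$,

(iii) $\psi\in H^3(\Omega)\cap W^{2,\infty}(\Omega)$ and $\partial\psi/\partial n>g$ on $\partial\Omega$.

Brenner, Oh and Sung [8] analyzed two $P_1$ finite element methods (FEMs) for this problem, the second of which uses mass lumping. Both impose (1.3) at the vertices. We ask: *how many of these constraints are active on a typical mesh, and does mass lumping change the answer?* This number bounds the number of atoms of the discrete multiplier, and it is the size of the set that an active set algorithm has to find.

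When the continuous active set has an interior, one expects about $h^{-2}$ active constraints. The computations in [8], which recover the active set well, support this expectation. It is nevertheless false for most meshes in two random models. In Model A the mesh near the active set is a square grid with independent random diagonals. In Model B an arbitrary regular triangulation is split at the barycenters and then refined at random around each edge. The meshes are graded if $\Omega$ is not convex.

The following statements hold with high probability and up to powers of $|\ln h|$.

- If $\Delta\bar y$ is bounded away from zero near the active set, then at most $h^{-1}$ constraints are active, for both FEMs and both models. Nothing is assumed about the shape of the active set (Theorem 6.1).
- Suppose in addition that the multiplier has a density bounded away from zero on a square where $\psi$ is smooth. Then the number is of exact order $h^{-1}$, and the $L^2$ error of the control is of exact order $h$ (Theorem 6.1).
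- Suppose instead that $\psi$ is affine and not constant on such a square. In Model A and in any smaller square, the first FEM activates every constraint, while the second activates $h^{-3/2}$ of them (Theorems 7.1 and 7.2).

Error estimates for $P_1$ discretizations of state constraints have a long history (cf. [11, 14, 10, 7, 8] and the survey [6]). Discrete free boundaries are well understood for second order obstacle problems [9, 16]. The mesh dependence of active set iterations is studied in [17], and random meshes were used for error estimation in [1]. We know of no earlier count of active constraints on random meshes.

Several ideas are borrowed. Andreev [2] observed that a vertex of exceptional valence puts a discrete Green's function into the nodal error (see also Kopteva [13]). Lemma 5.1 is a version, for correlated variables, of the isolation argument in [15, 3]. Proposition 5.2 uses the partitions of Birman and Solomyak [5]. Lemma 4.3 is in the spirit of the energy method of Bernis [4].

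Sections 2 and 3 describe the continuous and discrete problems, and Section 4 contains deterministic estimates. An abstract counting estimate is derived in Section 5 and applied in Sections 6 and 7. Section 8 lists what remains open.

We write $\Lambda=|\ln h|$ and take $h$ sufficiently small throughout. The relation $A\lesssim B$ means $A\le CB$ with $C$ independent of $h$ and of the random choices. A bound holds *with high probability* if, for every $m$, it holds with probability at least $1-C_mh^m$. Its hidden constant may depend on $m$.

## 2. The Continuous Problem

Let $\mathscr L=-\Delta+1$, and let $\mathfrak A=\{\bar y=\psi\}$ be the active set. According to [8], we have $\bar y\in C(\bar\Omega)\cap W^{2,\infty}_{loc}(\Omega)$ and $\bar u=\mathscr L\bar y\in H^1(\Omega)$. Moreover $\mathfrak A$ is a compact subset of $\Omega$, and $\psi-\bar y$ is bounded away from zero outside any neighborhood of $\mathfrak A$. In particular

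$$f:=-\Delta\bar y=\bar u-\bar y\in H^1(\Omega)\cap L^\infty_{loc}(\Omega).$$

Fix an open set $G$ with $\mathfrak A\subset G\subset\subset\Omega$. The following conditions are assumed only where they are named.

**Condition (C).** $|f|\ge c>0$ a.e. in $G$.

Since $f\in H^1(\Omega)$, it then has one sign on each component of $G$.

**Condition (S) on an open square $D\subset\mathfrak A$.** $\psi\in C^\infty(\bar D)$, and $F:=y_d-\psi-\beta\mathscr L^2\psi\ge c>0$ a.e. in $D$.

The function $-F$ is the density in $D$ of the multiplier $\mu$ of [8].

*Example 2.1.* Let $\Omega=(-4,4)^2$, $\psi\in C^\infty(\bar\Omega)$, and let $B\subset\Omega$ be a closed disc. Take $W=A(\cosh x_1+\cosh x_2)$ with $A$ so large that $\psi+W$ and its normal derivative are positive. Let $\vartheta\ge0$ be smooth, vanish exactly on $B$, and equal $1$ near $\partial\Omega$. Let $F\ge0$ be smooth and positive exactly in the interior of $B$. Put

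$$\bar y=\psi-\vartheta(\psi+W),\qquad g=\partial\bar y/\partial n,\qquad y_d=\bar y+\beta\mathscr L^2\bar y+F.$$

Since $\mathscr LW=0$, the function $\mathscr L\bar y$ vanishes near $\partial\Omega$. Every feasible $y$ therefore satisfies

$$(\bar y-y_d,y-\bar y)+\beta(\mathscr L\bar y,\mathscr L(y-\bar y))=(F,\psi-y)\ge0.$$

So $\bar y$ is optimal, $\mathfrak A=B$, and (S) holds on every square compactly contained in the interior of $B$. For $\psi=|x|^2$, (C) holds in a neighborhood of $B$. The choice $\psi=x_1$ is covered by Section 7.

## 3. The Discrete Problems

The triangulations $\mathscr T_h$ are uniformly shape regular. They are quasi-uniform if $\Omega$ is convex, and graded around the reentrant corners as in [8] otherwise. In both cases the elements have diameter comparable to $h$ on compact subsets of $\Omega$. Let $V_h$ be the $P_1$ space, $\varphi_p$ the hat function of the vertex $p$, and $I_h$ the nodal interpolation operator.

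### 3.1. The Two $P_1$ Finite Element Methods

For $v,w\in V_h$, let $\langle v,w\rangle=(v,w)$ in the first FEM and $\langle v,w\rangle=\int_\Omega I_h(vw)\,dx$ in the second. The pair $(\bar y_h,\bar u_h)$ minimizes $\frac12\|y_h-y_d\|^2_{L^2(\Omega)}+\frac\beta2\langle u_h,u_h\rangle$ over $V_h\times V_h$, subject to $y_h\le I_h\psi$ and

$$a(y_h,v)=\langle u_h,v\rangle+\int_{\partial\Omega}gv\,ds\qquad\forall\,v\in V_h.\tag{3.1}$$

A vertex $p$ is *active* if $\bar y_h(p)=\psi(p)$. We denote by $N_h$ the number of active vertices and by $N_h(D)$ the number of those in $D$. The optimality conditions are

$$\lambda_p:=(y_d-\bar y_h,\varphi_p)-\beta a(\bar u_h,\varphi_p)\ge0,\qquad\lambda_p=0\ \text{ if $p$ is not active}.\tag{3.2}$$

### 3.2. Known Estimates

Let $R_h$ be the $a$-orthogonal projection onto $V_h$, and define $\mathscr L_h:V_h\to V_h$ by $(\mathscr L_h\xi,v)=a(\xi,v)$. The constants below depend on the mesh only through its regularity and its quasi-uniformity or grading.

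For both FEMs, the results in [8, Sections 4.3, 5 and 6] give

$$\|\bar u-\bar u_h\|_{L^2(\Omega)}+\|\bar y-\bar y_h\|_{L^\infty(\Omega)}+\|\mathscr L_h(R_h\bar y-\bar y_h)\|_{L^2(\Omega)}\lesssim h\Lambda^{1/2}.\tag{3.3}$$

Hence the active vertices lie in any prescribed neighborhood of $\mathfrak A$ for small $h$. Summing (3.2) also gives $\sum_p\lambda_p\lesssim1$.

By [8, Section 4.2], every $\xi\in V_h$ has a lift $E_h\xi$ with

$$\|E_h\xi\|_{H^2(G)}+h^{-2}\|E_h\xi-\xi\|_{L^2(\Omega)}\lesssim\|\mathscr L_h\xi\|_{L^2(\Omega)}.\tag{3.4}$$

We also use the standard estimates

$$\|v-R_hv\|_{L^2(\Omega)}\lesssim h\|v-R_hv\|_{H^1(\Omega)},\qquad\|\bar y-R_h\bar y\|_{L^2(\Omega)}\lesssim h^2,\tag{3.5}$$

$$\|z-I_hz\|_{L^2(\Omega)}+\|z-R_hz\|_{L^2(\Omega)}\lesssim h^2\|\mathscr Lz\|_{L^2(\Omega)},\tag{3.6}$$

where $v\in H^1(\Omega)$ and $z$ solves (1.2) with $g=0$.

### 3.3. The Random Triangulations

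**Model A.** The mesh contains every closed square $Q\subset G$ of the lattice $h\mathbb Z^2$, cut along one diagonal. We put $\sigma_Q=1$ for slope $1$ and $\sigma_Q=-1$ for slope $-1$. The $\sigma_Q$ are independent and identically distributed with mean $\bar\sigma\in(-1,1)$. The rest of the mesh is fixed.

**Model B.** Start from any triangulation as above, whose triangles and edges we call *coarse*. Split each coarse triangle into three at its barycenter. The two small triangles adjacent to a coarse edge $e\subset G$ form its *diamond*. Independently for each such $e$, choose $\omega_e\in\{0,1,2\}$, each value with probability at least a fixed positive number.

- If $\omega_e=0$, leave the diamond unchanged.
- If $\omega_e\ge1$, join the midpoint $m_e$ of $e$ to the two barycenters.
- If $\omega_e=2$, also join the endpoints of $e$ to the midpoint $m_e'$ of the segment between $m_e$ and a preassigned one of the two barycenters.

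The resulting meshes are conforming and uniformly shape regular.

In both models the mesh is determined by independent variables $\omega=(\omega_j)$ attached to *sites* $x_j$, namely the centers of the squares or the midpoints of the edges. Each variable has at most three values, each of probability at least some $\theta>0$.

## 4. Preliminary Estimates

The results of this section hold on every mesh and for both FEMs. We write $v_p=v(p)$.

### 4.1. Localization

**Lemma 4.1.** *Let $D_1\subset\subset D_2\subset\subset\Omega$ be open, $\chi\in C_c^\infty(D_1)$ and $z\in V_h$. Then*

$$|a(I_h(\chi z),v)-a(z,I_h(\chi v))|\lesssim\|z\|_{H^1(D_1)}\|v\|_{L^2(D_1)}\qquad\forall\,v\in V_h.\tag{4.1}$$

*If $|a(z,v)|\le\rho\|v\|_{L^2(\Omega)}$ for all $v\in V_h$ supported in $D_2$, then*

$$\|z\|_{H^1(D_1)}^2\lesssim(\rho+\|z\|_{L^2(D_2)})\|z\|_{L^2(D_2)},\tag{4.2}$$

$$\|\mathscr L_hI_h(\chi z)\|_{L^2(\Omega)}\lesssim\rho+\|z\|_{L^2(D_2)}.\tag{4.3}$$

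*Proof.* With $a_{pq}=a(\varphi_p,\varphi_q)$, the difference in (4.1) equals

$$\sum_qv_q\Big[\sum_pa_{pq}(\chi_p-\chi_q)(z_p-z_q)+z_q\,a(I_h\chi-\chi_q,\varphi_q)\Big].$$

Here $|a_{pq}(\chi_p-\chi_q)|\lesssim h$. Also $|a(I_h\chi-\chi_q,\varphi_q)|\lesssim h^2$, because $(\nabla\ell,\nabla\varphi_q)=0$ for affine $\ell$. The Cauchy–Schwarz inequality gives (4.1).

Next take $\eta\in C_c^\infty(D_2)$ equal to $1$ near $\bar D_1$. The identity

$$a(I_h(\eta z),I_h(\eta z))=a(z,I_h(\eta^2z))-\frac12\sum_{p,q}a_{pq}(\eta_p-\eta_q)^2z_pz_q$$

gives (4.2). The estimate (4.3) follows from (4.1) and (4.2). □

### 4.2. A Lower Bound

**Lemma 4.2.** *If* (S) *holds on $D$, then*

$$\big(N_h(D)+1\big)\big(\|\bar u-\bar u_h\|_{L^2(D)}+h^2\big)\gtrsim1.$$

*Proof.* Divide $D$ into equal squares of side $r\approx(N_h(D)+1)^{-1/2}$, so that at least half of them have no active vertex in their interior. The claim is trivial if $r\lesssim h$, so we may assume that $r/h$ is large.

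Put a scaled copy of a fixed nonnegative bump function in the middle of each such square. Let $\vartheta$ be the sum of these bumps and $v=I_h\vartheta$. Then $\int v\,dx\approx1$, $\|\vartheta\|_{H^2(\Omega)}\lesssim r^{-2}$ and $\sum_p\lambda_pv_p=0$.

Since $\bar y=\psi$ and $\bar u=\mathscr L\psi$ in $D$, it follows from (3.2) that

$$(F,v)=(\bar y_h-\bar y,v)+\beta a(z,v),\qquad z=\bar u_h-\bar u.$$

By (S) and (3.3) we have $a(z,v)\gtrsim1$. On the other hand, interpolation and inverse estimates and the smoothness of $\bar u$ in $\bar D$ give

$$a(z,v)=(z,\mathscr L\vartheta)+a(z,I_h\vartheta-\vartheta)\lesssim\big(\|z\|_{L^2(D)}+h^2\big)r^{-2}.\qquad\square$$

### 4.3. Comparison with a Local Solution

**Lemma 4.3.** *Assume* (S) *on $D$, and let $D'\subset\subset D_0\subset\subset D$ be open. Suppose that $Y,U\in V_h$ and $0\le\eta\le h$ satisfy, uniformly for the vertices $p\in D_0$,*

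$$a(Y,\varphi_p)=\langle U,\varphi_p\rangle,\quad a(U,\varphi_p)=(\mathscr L^2\psi,\varphi_p)+o(h^2),\quad|Y_p-\psi_p|\le\eta,\quad|U_p|\lesssim1.\tag{4.4}$$

*Then, for every $m$,*

$$\|Y-\bar y_h\|_{L^1(D')}+\|U-\bar u_h\|_{L^2(D')}^2\lesssim\eta+h^m.\tag{4.5}$$

*If $\eta=0$, then every vertex in $D'$ is active.*

*Proof.* Let $z=Y-\bar y_h$, $w=U-\bar u_h$ and $F_p=(y_d-\bar y_h,\varphi_p)-\beta a(U,\varphi_p)$. For $p\in D_0$ we have

$$a(z,\varphi_p)=\langle w,\varphi_p\rangle,\qquad\beta a(w,\varphi_p)=\lambda_p-F_p.\tag{4.6}$$

By (3.3) and (4.4), $F_p=(F,\varphi_p)+o(h^2)\gtrsim h^2$, $\sum_pF_p\lesssim1$ and $|z_p|\lesssim h^{1/2}$. Furthermore $z_p\ge-\eta$, and $z_p\le\eta$ whenever $\lambda_p>0$.

Put $J(B)=\|z\|_{L^1(B)}+\|w\|_{L^2(B)}^2$. Let $D_1\subset\subset D_2\subset\subset D_3\subset\subset D_0$, and let $\chi\in C_c^\infty(D_2)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $\bar D_1$. Since $z_p\ge|z_p|-2\eta$, the second equation in (4.6) gives

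$$\beta a(w,I_h(\chi z))=\sum_p\chi_pz_p(\lambda_p-F_p)\le C\eta-c\|z\|_{L^1(D_1)}.$$

Freezing $\chi$ on each triangle, we obtain from the first equation

$$a(z,I_h(\chi w))=\langle w,I_h(\chi w)\rangle\ge\|w\|_{L^2(D_1)}^2-Ch\|w\|_{L^2(D_2)}^2.$$

By (4.1), the two values of $a$ differ by at most $C\|z\|_{H^1(D_2)}\|w\|_{L^2(D_2)}$. Since $\|z\|^2_{L^2(D_3)}\lesssim h^{1/2}J(D_3)$, the estimate (4.2) yields $\|z\|_{H^1(D_2)}^2\lesssim h^{1/4}J(D_3)$. Therefore

$$J(D_1)\lesssim\eta+h^{1/8}J(D_3).$$

As $J(D_3)\lesssim1$, finitely many iterations over nested sets prove (4.5).

If $\eta=0$, apply (4.5) with $m=8$ on a neighborhood of $\bar D'$. An inverse estimate gives $|a(w,\varphi_p)|\lesssim h^3$ for $p\in D'$. Hence $\lambda_p\ge F_p-Ch^3>0$. □

## 5. An Abstract Counting Estimate

Let $G_1\subset\subset G$ be open and $\delta=\Lambda^{-7}$. A function $X=X^\omega$ on the vertices in $G_1$ is called *admissible* if there is a constant $C_0$ with the following two properties.

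**(H1)** If $|p-x_j|\ge C_0h$, then for every $\omega$ a change of $\omega_j$ does not affect whether $p$ is a vertex, and it changes $X(p)$ by at most $C_0h/|p-x_j|$.

**(H2)** The following event $\mathcal E$ has high probability: for every vertex $p\in G_1$, one can increase $X(p)$ by at least $\delta$ by changing a single $\omega_j$ with $C_0h\le|p-x_j|\le h\Lambda^7$.

**Lemma 5.1.** *Let $X$ be admissible, and let the set $P\subset G_1$ and the function $\Phi$ be independent of $\omega$. Let $M^\omega$ be the maximum of $Z^\omega=X^\omega+\Phi$ over the vertices in $P$, and call such a vertex high if $Z^\omega(p)\ge M^\omega-\delta/2$. For every $m\ge1$ there is a constant $C$, independent of $P$ and $\Phi$, such that*

$$\mathbb P\big(\mathcal E\text{ occurs and more than }C\Lambda^{37}\text{ vertices are high}\big)\le h^m.$$

*Proof.* Put $n=\lceil m\Lambda\rceil$ and $T=h\Lambda^9$. By (H1), changing at most $n$ variables alters $Z$ by at most $\delta/8$ at the vertices whose distance from the changed sites is at least $T$.

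For an integer $K\ge n$, let $\mathcal B$ be the set of $\omega\in\mathcal E$ that have $K$ high vertices at mutual distances greater than $4T$. For each $\omega\in\mathcal B$, fix such vertices $p_1,\dots,p_K$ and, for each $p_i$, a change given by (H2). Let $B_i$ be the open disc of radius $T$ around the site of that change. It contains $p_i$.

For $I\subset\{1,\dots,K\}$ with $|I|=n$, let $\omega^I$ be obtained by making the changes indexed by $I$. Then

$$Z^{\omega^I}(p_i)\ge M^\omega+\tfrac38\delta\quad(i\in I),\qquad Z^{\omega^I}\le M^\omega+\tfrac18\delta\quad\text{outside }\bigcup_{i\in I}B_i.\tag{5.1}$$

We claim that the changed sites can be located approximately from $\omega^I$ alone. Choose $q_1,\dots,q_n$ successively, where $q_l$ maximizes $Z^{\omega^I}$ among the vertices in $P$ at distance at least $2T$ from $q_1,\dots,q_{l-1}$. Ties are broken by a fixed rule.

Suppose that $q_1,\dots,q_{l-1}$ lie in distinct discs $B_i$ with $i\in I$. The vertex $p_i$ of any unused disc with $i\in I$ is then eligible. By (5.1), $q_l$ lies in one of the discs, and by its eligibility this disc is unused. Thus each changed site is within distance $T$ of its own $q_l$.

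A disc of radius $4T$ contains $O(\Lambda^{18})$ sites and vertices. Hence any configuration equals $\omega^I$ for at most $(C_1\Lambda^{18})^n$ pairs $(\omega,I)$. Since $\mathbb P(\omega)\le\theta^{-n}\mathbb P(\omega^I)$, summation over all pairs gives

$$\Big(\frac Kn\Big)^n\mathbb P(\mathcal B)\le\binom Kn\mathbb P(\mathcal B)\le\Big(\frac{C_1\Lambda^{18}}\theta\Big)^n.$$

With $K=\lceil3nC_1\Lambda^{18}/\theta\rceil$ we get $\mathbb P(\mathcal B)\le3^{-n}\le h^m$. On $\mathcal E\setminus\mathcal B$, fewer than $K$ closed discs of radius $4T$ cover the high vertices. There are therefore $O(\Lambda^{37})$ of them. □

In the next result the perturbation $\xi$ may depend on $\omega$ in any way.

**Proposition 5.2.** *Let $X$ be admissible, $\Phi$ independent of $\omega$, $t\in\{h^2,h^3\}$ and $0<\rho\le1$. With high probability, for every $\xi\in V_h$ with $\|\mathscr L_h\xi\|_{L^2(\Omega)}\le\rho$, the function $\Phi+tX+\xi$ attains its maximum over the vertices in $G_1$ at no more than*

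$$C\Lambda^{37}\big(1+\Lambda^7\rho/t\big)$$

*vertices.*

*Proof.* Cover $G_1$ by half-open dyadic squares of a fixed size whose closures lie in $G$. Let $z=E_h\xi$, and for a dyadic subsquare $S$ put

$$\nu(S)=|z|_{H^2(S)}^2+h^{-2}\sum_{p\in S}|\xi_p-z_p|^2.$$

This set function is additive. By (3.4) and interpolation and inverse estimates, its total mass is $\lesssim\rho^2$.

Let $\epsilon=c_1t\delta$, where $c_1$ is a small constant. Split a square $S$ of side $r$ into four whenever $r\ge2h$ and $r^2\nu(S)>\epsilon^2$. The number of split squares of side $r$ is $\lesssim\min(r^{-2},r^2\rho^2/\epsilon^2)$. Summing over dyadic $r$, we find that the final partition has $O(1+\rho/\epsilon)$ squares.

A final square of side less than $2h$ contains $O(1)$ vertices. On any other final square $S$, the Bramble–Hilbert lemma gives an affine $\ell$ with

$$\max_{p\in S}|\xi_p-\ell_p|\lesssim r\,\nu(S)^{1/2}\le\epsilon,\qquad|\nabla\ell|\lesssim h^{-1}.$$

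Since $h^4\ll\epsilon$, we may round $\nabla\ell$ to $h^4\mathbb Z^2$. If $c_1$ is small, every maximizer of $\Phi+tX+\xi$ in $S$ is then a high vertex of $X+(\Phi+\nabla\ell\cdot x)/t$ on $S\cap G_1$.

There are $O(h^{-12})$ possible pairs $(S,\nabla\ell)$, and the list does not depend on $\omega$. By Lemma 5.1, with high probability each pair has $O(\Lambda^{37})$ high vertices. □

## 6. Active Constraints Under Condition (C)

### 6.1. Random Diagonals

Let $\mathsf Av(p)=4v(p)-\sum v(q)$, where the sum runs over the four nearest lattice points. In Model A we have $(\nabla v,\nabla\varphi_p)=\mathsf Av(p)$ for $v\in V_h$, whatever the diagonals are.

On $\mathbb Z^2$, the operator $\mathsf A$ has a fundamental solution with the expansion [12]

$$\mathsf G(x)=-\frac1{2\pi}\ln|x|+\text{const}+H(x)+O(|x|^{-3}),\tag{6.1}$$

where $H$ is smooth and homogeneous of degree $-2$. For a vector $\mathbf b\ne0$ and the four points $\tau=(\pm\frac12,\pm\frac12)$, define

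$$\kappa_1(\tau)=\frac{\mathbf b_1\tau_2+\mathbf b_2\tau_1}{12},\qquad\kappa_2(\tau)=\frac{\tau_1\tau_2}3,\qquad k_s(x)=\sum_\tau\kappa_s(\tau)\mathsf G(x-\tau).$$

Taylor expansion in (6.1) gives

$$k_1(x)=\frac{\mathbf b_1x_2+\mathbf b_2x_1}{24\pi|x|^2}+O(|x|^{-2}),\qquad k_2(x)=\frac{x_1x_2}{12\pi|x|^4}+O(|x|^{-3}).\tag{6.2}$$

Let $x_Q$ be the center of $Q$, and let $c_Q$ be deterministic numbers with $|c_Q|\approx1$. The function

$$X(p)=\sum_{Q\subset G}c_Q(\sigma_Q-\bar\sigma)\,k_s\Big(\frac{p-x_Q}h\Big)\tag{6.3}$$

satisfies

$$\mathsf AX(p)=\sum_{Q\ni p}c_Q(\sigma_Q-\bar\sigma)\,\kappa_s\Big(\frac{p-x_Q}h\Big).\tag{6.4}$$

**Lemma 6.1.** *For $s=1,2$, the function* (6.3) *is admissible on any $G_1\subset\subset G$.*

*Proof.* Property (H1) follows from (6.2). Also by (6.2), for each $p$ there are $\gtrsim\Lambda^2$ squares with $h\Lambda\le|p-x_Q|\le2h\Lambda$ and $|k_s((p-x_Q)/h)|\gtrsim\Lambda^{-2}$. Independently, and with probability at least $\theta$, each has the diagonal whose flip increases $X(p)$. Thus (H2) fails with probability $\lesssim h^{-2}(1-\theta)^{c\Lambda^2}$. □

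**Lemma 6.2.** *Assume* (C) *in Model A. Define $X$ by* (6.3) *with $s=2$ and $c_Q$ the mean of $f$ over $Q$. Then*

$$\bar y_h-\psi=\Phi+h^2X+\xi\qquad\text{at the vertices in }G_1,$$

*where $\Phi$ is deterministic, $\xi\in V_h$ and $\|\mathscr L_h\xi\|_{L^2(\Omega)}\lesssim h\Lambda^{1/2}$.*

*Proof.* Let $G_1\subset\subset G_2\subset\subset G_3\subset\subset G$. For $p\in G_3$ we have

$$\mathsf A\bar y_h(p)=(f,\varphi_p)-(\mathscr L_h(R_h\bar y-\bar y_h),\varphi_p)+(\bar y-\bar y_h,\varphi_p).$$

The integral of $\varphi_p$ over a square $Q\ni p$ is $h^2/3$ if the diagonal passes through $p$, and $h^2/6$ otherwise. By (3.3) and the Poincaré inequality for $f$ on each square, it follows that

$$\mathsf A\bar y_h(p)=h^2\sum_{Q\ni p}c_Q\Big[\frac14+\sigma_Q\kappa_2\Big(\frac{p-x_Q}h\Big)\Big]+r_p,\qquad\sum_pr_p^2\lesssim h^4\Lambda.$$

In view of (6.4), $\mathsf A(\bar y_h-h^2X)(p)-r_p$ does not depend on $\sigma$.

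Let $\bar y_h^+$ and $X^+$ belong to the configuration $\sigma\equiv1$. Let $z\in V_h$ have the values $(\bar y_h-h^2X)-(\bar y_h^+-h^2X^+)$ at the lattice vertices. Then $\sum_{p\in G_3}|\mathsf Az(p)|^2\lesssim h^4\Lambda$. Moreover $\|z\|_{L^\infty(G_3)}\lesssim h\Lambda^{1/2}$, by (3.3) and the bound $|X|\lesssim\Lambda$ that follows from (6.2).

Hence (4.3) applies with $\rho\approx h\Lambda^{1/2}$ and a cutoff $\chi\in C_c^\infty(G_2)$ equal to $1$ on $G_1$. Take $\xi=I_h(\chi z)$ and $\Phi=\bar y_h^+-h^2X^+-\psi$. □

### 6.2. Random Refinements

We need the interior estimate of Schatz and Wahlbin [18, Theorem 1.2]. Let $B$ be a disc of radius $r\ge Ch$ in a fixed compact subset of $\Omega$, and let $\phi_h\in V_h$ satisfy $a(\phi-\phi_h,v)=0$ for all $v\in V_h$ supported in $B$. Then

$$\|\nabla(\phi-\phi_h)\|_{L^\infty(\frac12B)}\lesssim h\|\phi\|_{W^{2,\infty}(B)}+r^{-2}\|\phi-\phi_h\|_{L^2(B)}.\tag{6.5}$$

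For a vertex $p\in G_1$, let $\Gamma$ be the Neumann Green's function of $\mathscr L$ with pole $p$. In the interior, $\Gamma+\frac1{2\pi}\ln|x-p|$ is bounded and has second derivatives of size $O(1+|\ln|x-p||)$. Define $\Gamma_h\in V_h$ by $a(\Gamma_h,v)=v(p)$.

For $z$ as in (3.6), an inverse estimate gives

$$|(\Gamma-\Gamma_h,\mathscr Lz)|=|(I_hz-R_hz)(p)|\lesssim h\|\mathscr Lz\|_{L^2(\Omega)}.$$

Together with (3.5) and (6.5), this shows that

$$\|\Gamma-\Gamma_h\|_{L^2(\Omega)}\lesssim h,\qquad|\nabla(\Gamma-\Gamma_h)(x)|\lesssim\frac h{|x-p|^2},\qquad|\nabla(\bar y-R_h\bar y)(x)|\lesssim h,\tag{6.6}$$

for $x$ near $\bar G$ with $|x-p|\ge Ch$.

**Lemma 6.3.** *Under* (C), *the function $X=h^{-2}R_h\bar y$ is admissible in Model B.*

*Proof.* *Step 1: the effect of one cluster.* A *cluster* is a set of coarse edges in a disc of radius $O(h)$. Consider a configuration in which the variables of the cluster are $0$. Let $V^0$, $I^0$, $R^0$ and $\Gamma^0$ be the corresponding space, operators and discrete Green's function.

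Giving these variables other values enlarges $V^0$ to $V^0\oplus W$, where $W$ is $a$-orthogonal to $V^0$ and has bounded dimension. Let $w\in W$ with $a(w,w)=1$. Then $b=w-I^0w$ is supported in the diamonds of the cluster, $\|b\|_{L^2(\Omega)}\lesssim h|b|_{H^1(\Omega)}\lesssim h$, and $w=b-R^0b$. For any $\phi$ that is $a$-orthogonal to $V^0$, it follows that

$$|a(\phi,w)|=|a(\phi,b)|\lesssim h\big(\|\nabla\phi\|_{L^\infty(\operatorname{supp}b)}+\|\phi\|_{L^2(\Omega)}\big).\tag{6.7}$$

Let $d\ge C_0h$ be the distance from $p$ to the cluster. Taking $\phi=\bar y-R^0\bar y$ and $\phi=\Gamma-\Gamma^0$, we obtain

$$|a(\bar y,w)|\lesssim h^2,\qquad|w(p)|\lesssim h^2/d^2.\tag{6.8}$$

The projection of $\bar y$ changes by $\sum a(\bar y,w)w$, summed over an orthonormal basis of $W$. Applied to a single edge, this proves (H1).

*Step 2: every large cluster has an effect.* Let $d=h\Lambda^3$, and let $B$ be a disc of radius $Kh$ centered at distance $d$ from $p$. The cluster consists of the edges of all coarse triangles that meet $B$. We show that, for a suitable constant $K$, two configurations of this cluster that differ in one variable give values of $R_h\bar y(p)$ that differ by $\gtrsim h^4/d^2$.

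Set the variables of the cluster to $0$. The gradient of $\Gamma$ varies by at least $cKh/d^2$ over $B$. By (6.6), we can fix $K$ so that $\nabla\Gamma^0$ varies by at least $h/d^2$. Hence $\nabla\Gamma^0$ jumps by $\gtrsim h/d^2$ across some edge $e$ that meets $B$.

This edge is coarse. Indeed, on a coarse triangle meeting $B$, the function $\Gamma^0$ is affine plus $\alpha\varphi$, where $\varphi$ is the hat function of the barycenter. We have $\alpha|\varphi|_{H^1(\Omega)}^2=-(\Gamma^0,\varphi)=O(h^2\Lambda)$. So the jumps inside the triangle are $O(h\Lambda)=o(h/d^2)$.

Superscripts $0,1,2$ now denote the value of $\omega_e$. Let $b$ be the hat function of $m_e$ in $V^1$, and $b'$ that of $m_e'$ in $V^2$. Put $w=b-R^0b$ and $w'=b'-R^1b'$. Both $a(w,w)$ and $a(w',w')$ are $\approx1$. Integration by parts over the diamond gives

$$|w(p)|=|a(\Gamma^0,b)|=\tfrac12|e|\,\big|[\![\partial_n\Gamma^0]\!]_e\big|+O(h^2\Lambda)\gtrsim h^2/d^2.$$

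Therefore

$$R^1\bar y=R^0\bar y+c_1w,\qquad\Gamma^1=\Gamma^0+c_2w,\qquad|c_2|=\frac{|w(p)|}{a(w,w)}\gtrsim\frac{h^2}{d^2},$$

for some number $c_1$.

Functions in $V^0$ are affine on the support of $b'$, so their gradients are orthogonal to $\nabla b'$. The function $b$ has a concave ridge along the segment through $m_e'$, across which its gradient jumps by at least $4/|e|$. Hence $\gamma:=(\nabla b,\nabla b')\approx1$. It follows that

$$a(\bar y,w')=a(\bar y-R^1\bar y,b')=(f,b')-c_1\gamma+O(h^3),$$

$$w'(p)=-a(\Gamma^1,b')=-c_2\gamma+O(h^2\Lambda).$$

By (C) we have $|(f,b')|\gtrsim h^2$. So either $|c_1|\gtrsim h^2$ or $|a(\bar y,w')|\gtrsim h^2$. Accordingly, one of the two increments

$$(R^1\bar y-R^0\bar y)(p)=c_1w(p),\qquad(R^2\bar y-R^1\bar y)(p)=\frac{a(\bar y,w')\,w'(p)}{a(w',w')}$$

has modulus $\gtrsim h^4/d^2$.

*Step 3: distant clusters act almost additively.* Place $n=\lceil C_2\Lambda\rceil$ such clusters at equal spacing on the circle of radius $d$ around $p$, and condition on all other variables. Let $V^0$ be the space in which all $n$ clusters are set to $0$. Let $W_i$ be the complement from Step 1 produced by the $i$-th cluster alone. Then $V_h=V^0+W_1+\dots+W_n$.

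Choose an orthonormal basis of each $W_i$. A basis function $w_i\in W_i$ satisfies $\|w_i\|_{L^2(\Omega)}\lesssim h$ by (3.5). The clusters are $\gtrsim h\Lambda^2$ apart. Hence (6.5) with $\phi=0$, followed by (6.7), gives $|a(w_i,w_l)|\lesssim\Lambda^{-4}$ for basis functions from different clusters.

The Gram matrix of all $O(\Lambda)$ basis functions thus differs from the identity by $O(\Lambda^{-3})$ in the spectral norm. By (6.8),

$$R_h\bar y(p)=R^0\bar y(p)+\sum_{i=1}^nt_i+O(\Lambda^{-2}h^4/d^2),$$

where $t_i$ is the change produced by the $i$-th cluster alone.

Step 2 provides two configurations for each cluster. Call the one with the smaller $t_i$ *low*. If some cluster is low, changing one variable increases $X(p)$ by $\gtrsim h^2/d^2=\Lambda^{-6}\gg\delta$.

The clusters are low independently, each with probability bounded below by a positive constant. For large $C_2$, the probability that none is low is at most $h^{m+2}$. Summing over the $O(h^{-2})$ possible vertices proves (H2). □

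### 6.3. Concrete Estimates

**Theorem 6.1.** *Assume* (C). *For either FEM, in Model A or Model B, we have with high probability*

$$N_h\lesssim h^{-1}|\ln h|^{45}.$$

*If in addition* (S) *holds on a square $D$, then with high probability*

$$h^{-1}|\ln h|^{-1/2}\lesssim N_h(D)\le N_h\lesssim h^{-1}|\ln h|^{45},$$

$$h|\ln h|^{-45}\lesssim\|\bar u-\bar u_h\|_{L^2(\Omega)}\lesssim h|\ln h|^{1/2}.$$

*Proof.* Choose $G_1$ with $\mathfrak A\subset G_1\subset\subset G$. All active vertices lie in $G_1$, and they maximize $\bar y_h-\psi$ over the vertices.

In both models $\bar y_h-\psi=\Phi+h^2X+\xi$ there, with $X$ admissible and $\|\mathscr L_h\xi\|_{L^2(\Omega)}\lesssim h\Lambda^{1/2}$. For Model A this is the content of Lemmas 6.1 and 6.2. For Model B it follows from Lemma 6.3 and (3.3), with $\Phi=-\psi$ and $\xi=\bar y_h-R_h\bar y$.

Proposition 5.2 with $t=h^2$ gives the upper bound for $N_h$. The remaining bounds follow from Lemma 4.2 and (3.3). □

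*Remark 6.1.* In Example 7.2 of [8], one has $\Delta\bar y=4$ and $F=1$ on the active disc, and the control converges on uniform meshes with an observed order near $3/2$. By Theorem 6.1, such a rate is lost once any fixed fraction of the diagonals is flipped at random.

## 7. The Effect of Mass Lumping

In this section (S) holds on $D$, and $D'\subset\subset D$ is an open square. Condition (C) is not assumed.

**Theorem 7.1.** *For small $h$, every vertex in $D'$ is active in each of the following cases:*

(a) *the first FEM on any mesh, if $\psi$ is affine on $D$;*

(b) *either FEM, if the mesh in $D$ is a square grid with parallel diagonals.*

*Proof.* It suffices to verify (4.4) with $\eta=0$. In case (a), take $Y=U=I_h\psi$.

In case (b), we may assume that the diagonals have slope $1$. Let $\tilde\psi\in C_c^\infty(\mathbb R^2)$ agree with $\psi$ near $\bar D_0$. On the infinite grid, the matrices of $h^{-2}(\cdot,\cdot)$ and $h^{-2}a(\cdot,\cdot)$ are convolutions with the symbols

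$$\mathsf m_h(\zeta)=\tfrac12+\tfrac16\big(\cos h\zeta_1+\cos h\zeta_2+\cos h(\zeta_1+\zeta_2)\big)\ge\tfrac14,$$

$$\mathsf a_h(\zeta)=h^{-2}(4-2\cos h\zeta_1-2\cos h\zeta_2)+\mathsf m_h(\zeta).$$

Let $\mathsf n_h=\mathsf m_h$ for the first FEM and $\mathsf n_h=1$ for the second. Take $Y=I_h\tilde\psi$, and let $U$ interpolate the function obtained from $\tilde\psi$ by the Fourier multiplier $\mathsf a_h/\mathsf n_h$. Then $a(Y,\varphi_p)=\langle U,\varphi_p\rangle$ in $D_0$.

Moreover $h^{-2}a(U,\varphi_p)$ is obtained from $\tilde\psi$ by the multiplier $\mathsf a_h^2/\mathsf n_h$. By dominated convergence it equals $\mathscr L^2\psi(p)+o(1)$, uniformly in $p$. □

Part (b) shows that the exceptional meshes in Theorem 6.1 can include the uniform ones. Part (a) fails for the second FEM, because it lumps the control in (3.1) but not the zero order term of $a(\cdot,\cdot)$.

**Theorem 7.2.** *Let $\psi$ be affine and not constant on $D$. For the second FEM in Model A, we have with high probability*

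$$h^{-3/2}|\ln h|^{-1/2}\lesssim N_h(D')\lesssim h^{-3/2}|\ln h|^{45},$$

$$h^{3/2}|\ln h|^{-45}\lesssim\|\bar u-\bar u_h\|_{L^2(D')}\lesssim h^{3/2}|\ln h|^{1/2}.$$

*Proof.* Define $X$ by (6.3) with $s=1$, $c_Q=1$ and $\mathbf b=\nabla\psi$. If the support of $\varphi_p$ lies in $D$, the element mass matrices give

$$\langle\psi,\varphi_p\rangle-(\psi,\varphi_p)=\frac{h^2}{12}\sum_{q\text{ adjacent to }p}(\psi_p-\psi_q).$$

The horizontal and vertical neighbors cancel. The diagonal of the square with center $p-h\tau$ passes through $p$ exactly when $\sigma_Q=4\tau_1\tau_2$, and it then contributes $2h\,\mathbf b\cdot\tau$ to the sum. Since $\sum_\tau\mathbf b\cdot\tau=\sum_\tau\kappa_1(\tau)=0$, comparison with (6.4) yields

$$\langle\psi,\varphi_p\rangle-(\psi,\varphi_p)=h^3\sum_{Q\ni p}\sigma_Q\,\kappa_1\Big(\frac{p-x_Q}h\Big)=h^3\mathsf AX(p).\tag{7.1}$$

By (6.2), the squares of the coefficients in (6.3) sum to $O(\Lambda)$. Hoeffding's inequality therefore gives $\max_p|X(p)|\lesssim\Lambda$ with high probability. We work on this event.

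Let $Y_p=\psi_p+h^3X(p)$ and $U_p=a(Y,\varphi_p)/(1,\varphi_p)$ in $D$. The first relation in (4.4) holds by definition. Since $a(\psi,\varphi_p)=(\psi,\varphi_p)$, the identity (7.1) gives

$$a(Y,\varphi_p)=\langle\psi,\varphi_p\rangle+O(h^5\Lambda),\qquad\text{and hence}\qquad U_p=\psi_p+O(h^3\Lambda),$$

on compact subsets of $D$. Thus $a(U,\varphi_p)=(\psi,\varphi_p)+O(h^3\Lambda)$. As $\mathscr L^2\psi=\psi$, all of (4.4) holds with $\eta\approx h^3\Lambda$.

Put $z=Y-\bar y_h$. Lemma 4.3 and the boundedness of $z$ give

$$\|z\|_{L^2(D_2)}+\|U-\bar u_h\|_{L^2(D_2)}\lesssim h^{3/2}\Lambda^{1/2}\tag{7.2}$$

for any $D_2\subset\subset D$. Since $\bar u=\psi$ in $D$, this proves the upper bound for the control error.

Choose $D'\subset\subset D_1\subset\subset D_2$ and $\chi\in C_c^\infty(D_1)$ equal to $1$ on $D'$. By (4.3), (4.6) and (7.2), the function $\xi=-I_h(\chi z)$ satisfies $\|\mathscr L_h\xi\|_{L^2(\Omega)}\lesssim h^{3/2}\Lambda^{1/2}$. Moreover $\bar y_h-\psi=h^3X+\xi$ at the vertices in $D'$.

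Lemma 6.1 and Proposition 5.2, with $G_1=D'$, $\Phi=0$ and $t=h^3$, give the upper bound for $N_h(D')$. The two lower bounds follow from Lemma 4.2 on $D'$. □

*Remark 7.1.* For the first FEM on the same meshes, (4.5) gives $\|\bar u-\bar u_h\|_{L^2(D')}=O(h^m)$ for every $m$. So for a tilted plane, mass lumping changes the local order of convergence as well as the active set.

## 8. Concluding Remarks

The constraints are sparse because the discrete state is a rough random function of small amplitude plus a remainder that is small in a discrete $H^2$ norm. Such a sum can touch the obstacle only near the peaks of the rough part. The amplitude is $h^2$ under (C), while mass lumping alone produces the amplitude $h^3$.

The results are asymptotic. We have not tried to optimize the exponent $45$, and the true power of the logarithm is not determined.

Proposition 5.2 uses only (H1) and (H2), so it applies to other discrete random meshes for which these can be checked. Randomly displaced vertices and three dimensional domains are not covered here.
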